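# The Cost of Removing Aggregators from Clustered Multi-Agent Solvers of Linear Equations

Claude

*Autonomous unpublished manuscript*

***Abstract*— The aggregator-free algorithm of Rai, Mou and Anderson solves $m$ equations $Ax=b$ using $m$ auxiliary states per agent. We ask how far this cost can be reduced when each agent holds one entry of $A$ and an arbitrary scalar summand of one entry of $b$. The load of an agent in a linear time-invariant law is its number of nonzero gains, self-feedback excluded. Fix a network of maximum degree $\Delta$ and a matrix $A$ of full row rank. For all but an exponentially small fraction of the assignments of rows to agents, every such solver has an agent with load at least $\log(m/6)/(\log\Delta+O(\log\log m))$. The gains may be arbitrary real numbers designed with complete knowledge of $A$ and the network. In particular, bounded degree forces unbounded memory. Conversely, after an offline routing step, $O(\log m)$ states per agent suffice on bounded-degree expanders with polynomially many clusters. The bounds meet on explicit networks with $(\log m)^{\omega(1)}\le\Delta\le m^{o(1)}$. There, for almost all assignments, the least average load of a solver with at most $\lceil\log_2m\rceil^2$ states per agent is $(1+o(1))\log m/\log\Delta$.**

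## I. Introduction

Distributed solvers of linear equations become more scalable as the data and memory of each agent shrink. Consensus-based solvers such as [1] give an agent whole rows of $A$. The double-layered algorithm of [2] splits rows as well as columns, so that an agent may hold a single entry of $A$ and only two scalar states. It relies on an aggregator in each cluster to deliver each signal to the agent that holds the right row. Rai, Mou and Anderson [3] removed the aggregators by giving every agent a coordination state in $\mathbb R^m$. Their Remark 3.1 attributes this dimension to the absence of an aggregator. This raises the question of what that absence must cost.

One known economy is to keep each coordination variable only on a subgraph joining the agents that need it [4], [5]. Time-varying compression [6] shortens messages but keeps full states. Lower bounds for time-invariant consensus have been obtained from cuts [7]. Cuts say little about our question on an expander, where a cut with $c$ edges separates the holders of only $O(c)$ rows.

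The distances between holders of a row do not give a general lower bound either, because agents can mix signals from different rows. Such network coding can outperform routing in undirected networks [8], [9], even by a logarithmic factor [10]. A gap of order $\sqrt{\log k}$ between coding and cut bounds, for $k$ sessions, is proved in [11]. That result concerns zero-error codes on specially constructed networks. We need a bound for a prescribed network and for dynamics with feedback that are correct only in the limit.

The results of this paper, all for linear time-invariant laws and the entrywise partition, are the following.

1) On every network of maximum degree $\Delta$, almost every assignment of rows forces some agent to have load at least $\log(m/6)/(\log\Delta+O(\log\log m))$. For bounded $\Delta$, some agent needs $\Omega(\sqrt{\log m/\log\log m})$ states (Theorem 3.2 and Corollary 3.3).
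2) Every assignment admits an exponentially convergent solver whose memory is at most proportional to the mixing length of the network (Theorem 3.6). Unlike the law of [3], it needs an offline routing step.
3) On explicit networks with $\log m\lesssim\Delta\lesssim m$, the optimal largest load is $\Theta(\log m/\log\Delta)$ for almost all assignments. For a narrower range of degrees and polylogarithmic memory, we find the optimal average load including its leading constant (Theorem 4.1).

The lower bound follows Shannon's count of the settings of a telephone exchange [12]. Real gains have infinitely many settings, so we count with the degree of an algebraic variety, a method that goes back to Strassen [13]. Related bounds for linear circuits with arbitrary constants are those of Shoup and Smolensky [14], which weaken with depth, and bounds for particular matrices at unrestricted depth [15]. Here the matrix to be produced has one nonzero entry per column, and the obstruction comes from the network. The upper bound adapts the law of [2], [3] to subgraphs, as in [4], [5], and uses standard routing tools.

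*Notations:* We write $\mu=\lceil\log_2m\rceil$. The Kronecker product is $\otimes$, and $\|\cdot\|$ is the Euclidean norm. In a *walk*, consecutive agents are adjacent or equal. Asymptotic statements refer to $m\to\infty$.

## II. Problem Formulation

Consider $p\ge2$ clusters of $m\ge2$ agents each, and put $N=mp$. The agents form the vertex set $\mathcal V$ of a connected undirected graph $\mathbb G$ with maximum degree at most $\Delta$. Each cluster induces a connected subgraph.

Let $A\in\mathbb R^{m\times p}$, with cluster $i$ responsible for column $i$. An *assignment* is a map $\rho:\mathcal V\to\{1,\dots,m\}$ that is bijective on each cluster. It amounts to a choice of the selector matrices in [3], and there are $(m!)^p$ assignments. Agent $v$ in cluster $i$ holds $a_v=A_{\rho(v),i}$ and a scalar $\beta_v$, where

$$b=T_\rho\beta,\qquad (T_\rho\beta)_r=\sum_{v:\rho(v)=r}\beta_v. \tag{1}$$

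As in [3], the additive decomposition of $b$ is arbitrary. The goal there is that each agent's estimate $x_v$ converge, with two properties:

- Local consensus: the estimates in cluster $i$ have a common limit $x_i^*$.
- Global conservation: these limits satisfy $Ax^*=b$.

A *linear law* gives each agent finitely many scalar states, the first being its estimate. The stacked state satisfies

$$\dot s=Fs+B\beta,\qquad s(0)=J\beta. \tag{2}$$

An entry of $F$, $B$ or $J$ may be nonzero only if its row and column belong to the same agent or to adjacent agents. Otherwise these real matrices may depend arbitrarily on $\mathbb G$, $A$ and $\rho$.

A *gain* is a nonzero entry of $B$ or $J$, or a nonzero off-diagonal entry of $F$. The *load* of an agent is the number of gains in its rows. The *memory* of the law is the largest number of states held by one agent. The law of [3] has memory $m+1$, and each agent's load is at least $m$ times its degree.

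For the lower bound we ask less than consensus and conservation. Fix one agent in each cluster, and let $Cs\in\mathbb R^p$ list their estimates. When $A$ has rank $m$, we call (2) a *solver* for $(A,\rho)$ if

$$\lim_{t\to\infty}ACs(t)=T_\rho\beta\qquad\text{for every }\beta\in\mathbb R^N. \tag{3}$$

The other states may oscillate or diverge. A linear law that achieves the goal of [3] from the zero initial state is a solver.

## III. Main Results

### A. A lower bound for every network

The degree of a complex affine algebraic set will mean the sum of the degrees of its irreducible components. We use three standard facts.

- (F1) Intersection with an affine subspace does not increase degree. This is a case of the Bézout inequality [16, Theorem 1].
- (F2) If $Z$ is irreducible and $\phi$ is linear, the Zariski closure of $\phi(Z)$ has degree at most $\deg Z$ [16, Lemma 2].
- (F3) The Segre embedding of $\mathbb P^k\times\mathbb P^n$ has degree $\binom{n+k}{k}$ [17, Lecture 18].

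Before stating the theorem, we bound the number of binary matrices that one arrangement of gains can produce.

*Lemma 3.1:* Let $M(\gamma)\in\mathbb C^{D\times D}$ and $W(\gamma)\in\mathbb C^{D\times N}$ depend linearly on $\gamma\in\mathbb C^k$, with $\det M$ not identically zero. Let $H\in\mathbb C^{\mu\times D}$ be fixed. Then the Zariski closure $X$ of

$$\{HM(\gamma)^{-1}W(\gamma):\ \det M(\gamma)\ne0\}$$

contains at most $2^k\binom{\mu D+k}{k}$ matrices with entries in $\{0,1\}$.

*Proof:* Consider

$$\Sigma=\{(\gamma,\,Y,\,\gamma\otimes Y):\ \gamma\in\mathbb C^k,\ Y\in\mathbb C^{\mu\times D}\}.$$

This is an affine chart of a Segre variety, so $\deg\Sigma=\binom{\mu D+k}{k}$ by (F3). The equations $YM(\gamma)=H$ are affine in the coordinates $\gamma\otimes Y$. By (F1), they define a subset $\Sigma'\subseteq\Sigma$ of no larger degree.

The open subset of $\Sigma'$ on which $\det M(\gamma)\neq0$ is isomorphic to a nonempty open subset of $\mathbb C^k$, because $Y=HM(\gamma)^{-1}$ there. Its closure $Z$ is therefore an irreducible component of $\Sigma'$ of dimension $k$. The matrix $YW(\gamma)$ is a linear function $\phi$ of the coordinates $\gamma\otimes Y$, and $X$ is the closure of $\phi(Z)$. Hence $X$ is irreducible and, by (F2),

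$$\dim X\le k,\qquad \deg X\le\binom{\mu D+k}{k}.$$

It remains to show that an irreducible variety $X$ of dimension $j$ has at most $2^j\deg X$ binary points. This is clear for $j=0$. For $j>0$, choose a coordinate that is nonconstant on $X$ and set it equal to $0$ or to $1$. Each of the two sections has dimension at most $j-1$ and degree at most $\deg X$. Induction, applied to their components, gives the bound. ■

*Theorem 3.2:* Fix $\mathbb G$ and a matrix $A$ of rank $m$. Let $d\ge1$ be an integer, let $\ell\geq1$ be real, and put

$$R=21(\Delta+1)(d+1)^2(\mu+2)^2 .$$

The fraction of assignments $\rho$ for which $(A,\rho)$ has a solver with memory at most $d$ and average load at most $\ell$ is at most

$$\left(eR^{\ell}/m\right)^N. \tag{4}$$

*Proof:* The proof has three steps:

1) We express $T_\rho$ as a limit of transfer matrices.
2) We bound the number of assignments served by one pattern of gains.
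3) We count the patterns.

*Step 1.* Fix $\beta$ and let $y(t)=ACs(t)$. By (3), $y$ is bounded, so its Laplace transform $\hat y$ is analytic for $\operatorname{Re}\zeta>0$. For large $\zeta$,

$$\zeta\hat y(\zeta)=AC(\zeta I-F)^{-1}(B+\zeta J)\beta .$$

By analytic continuation, this holds at every $\zeta>0$ that is not an eigenvalue of $F$. Dominated convergence gives

$$\zeta\hat y(\zeta)=\int_0^\infty e^{-t}y(t/\zeta)\,dt\longrightarrow T_\rho\beta\qquad(\zeta\downarrow0).$$

Since $\beta$ is arbitrary,

$$T_\rho=\lim_{\zeta\downarrow0}AC(\zeta I-F)^{-1}(B+\zeta J). \tag{5}$$

*Step 2.* Add identically zero states until every agent has exactly $d$ states. The *pattern* $\mathcal K$ of the law consists of the nonzero off-diagonal positions of $F$ and the positions at which $B$ or $J$ is nonzero. Thus $|\mathcal K|\le K:=\lfloor\ell N\rfloor$.

A state whose row contains no position of $\mathcal K$ is identically zero. Deleting these states, and the corresponding columns of $C$, leaves the output unchanged. There remain $D\le K$ states. Both this set of states and the reduced matrix $C$ depend only on $\mathcal K$. We apply (5) to the reduced system.

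Fix $\Lambda\in\{0,1\}^{\mu\times m}$ with distinct columns, and put $H=\Lambda AC$. Column $v$ of $\Lambda T_\rho$ is column $\rho(v)$ of $\Lambda$. Hence $\Lambda T_\rho$ is a binary matrix that determines $\rho$, although it has only $\mu$ rows.

Let $(M(\gamma),W(\gamma))$ have an independent parameter at each diagonal position of $M$ and at each remaining position of $\mathcal K$, and zeros elsewhere. There are $k\le D+K\le2K$ parameters. Every pair $(\zeta I-F,\ B+\zeta J)$ with pattern $\mathcal K$ belongs to this family.

Zariski closed sets are closed under ordinary limits. Therefore (5) places $\Lambda T_\rho$ in the variety $X$ of Lemma 3.1, which does not depend on $\rho$. The number of assignments served by $\mathcal K$ is thus at most

$$2^{2K}\binom{\mu K+2K}{2K}\le\big(e(\mu+2)\big)^{2K}. \tag{6}$$

*Step 3.* There are $Nd$ rows. Each can use the $d$ states and the one input of at most $\Delta+1$ agents. The number of permitted positions is therefore $U\le Nd(d+1)(\Delta+1)$. Since $K\ge N$, the number of patterns is at most

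$$\binom{U+K}{K}\le\big(e(1+U/K)\big)^K\le\big(e(\Delta+1)(d+1)^2\big)^K. \tag{7}$$

As $e^3<21$, the product of (6) and (7) is at most $R^{\ell N}$. Dividing by $(m!)^p\ge(m/e)^N$ gives (4). ■

*Corollary 3.3:* Fix $\mathbb G$ and $A$ of rank $m>6$, and put

$$\ell_0=\frac{\log(m/6)}{\log\big(21(\Delta+1)(\mu+2)^4\big)}.$$

For all but a fraction $2^{-N}$ of the assignments, every solver has an agent with load greater than $\ell_0$ and has memory greater than $\sqrt{\ell_0/(3(\Delta+1))}$.

*Proof:* A solver has at least one gain, which proves the load bound if $\ell_0<1$. Otherwise, suppose every load is at most $\ell_0$, and note that $\ell_0\le\mu$. Delete all states without gains, except estimates. The memory is then at most $\mu+1$. With $d=\mu+1$ and $\ell=\ell_0$, the bound (4) equals $(e/6)^N<2^{-N}$.

Finally, in a law with memory $d$, every load is at most $d(d+2)(\Delta+1)\le3(\Delta+1)d^2$. This gives the memory bound. ■

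The corollary applies even to $A=I$. Thus the two states per agent of [2] cannot be replaced by any constant on bounded-degree networks without aggregators, for linear laws and typical assignments.

*Remark 3.4:* The same bounds hold for a class of nonlinear laws. Let $\dot s=f(s,\beta)$ be local and $C^1$. Count as a gain each dependence of a component of $f$ on a variable other than that component's own state. Suppose that $f(s^\circ,\beta^\circ)=0$ and that, for all $\beta$ in a neighborhood of $\beta^\circ$, the trajectory from $s^\circ$ satisfies

$$\|ACs(t)-T_\rho\beta\|\le\varepsilon(t)\|\beta-\beta^\circ\|,\qquad \varepsilon(t)\to0 .$$

Differentiating in $\beta$ at $\beta^\circ$, for each fixed $t$, shows that the linearization satisfies (3) with $J=0$. Its loads and memory are no larger than those of $f$.

### B. A sparse update law

For an agent $v$ in cluster $i$, let $\sigma(v)$ be the holder of the same row in cluster $i+1$, with cluster indices taken modulo $p$. A *routing of length* $g\geq1$ chooses for every $v$ a walk

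$$v=w_0,\ w_1,\ \dots,\ w_g=\sigma(v).$$

For $0\le j<g$, agent $w_j$ stores a scalar state $z_{v,j}$. Its predecessor $z_{v,j}^-$ is $z_{v,j-1}$ if $j\ge1$, and is $z_{\sigma^{-1}(v),g-1}$ if $j=0$. The states associated with each row therefore form one directed cycle.

Choose a spanning tree in each cluster, and let $\mathcal T_v$ be the set of tree neighbors of $v$. The update law is

$$\dot z_{v,0}=a_vx_v-\beta_v+z_{v,0}^--z_{v,0}, \tag{8a}$$

$$\dot z_{v,j}=z_{v,j}^--z_{v,j}\qquad(1\le j<g), \tag{8b}$$

$$\dot x_v=-a_v\big(a_vx_v-\beta_v+z_{v,0}^--z_{v,0}\big)-\sum_{w\in\mathcal T_v}(x_v-x_w). \tag{8c}$$

Each agent uses only its own data, and estimates are shared only within clusters. If agent $v$ stores $c_v$ of the $z$ states, then it has

$$c_v+1\ \text{ states}\qquad\text{and load at most}\qquad c_v+5+|\mathcal T_v|. \tag{9}$$

*Lemma 3.5:* Suppose $Ax=b$ has a solution. For every routing and every initial state, all states of (8) converge exponentially. The limits satisfy local consensus and global conservation.

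*Proof:* Let $x$ now stack the $N$ estimates. Put $\widehat A=\operatorname{diag}\{a_v\}$, let $E$ select the states $z_{v,0}$, and let $L_c$ be the Laplacian of the union of the trees. Let $L=I-S$, where $S$ is the permutation matrix that selects predecessors. With $\eta=\dot z$, the law reads

$$\eta=E^\top(\widehat Ax-\beta)-Lz,\qquad \dot x=-\widehat AE\eta-L_cx. \tag{10}$$

Since $L+L^\top=L^\top L$, the function $V=\frac12\|\eta\|^2+\frac12x^\top L_cx$ satisfies

$$\dot V=(\widehat AE\eta+L_cx)^\top\dot x-\eta^\top L\eta=-\|\dot x\|^2-\tfrac12\|L\eta\|^2 .$$

Thus $\dot x$ and $L\eta$ are square integrable. Their entries are finite sums of polynomials times exponentials, so they decay exponentially. In particular, $x$ converges exponentially to some $x^\infty$.

Let $\Pi$ be the orthogonal projection onto $\ker L$, which averages over each cycle. Since $\Pi L=0$, we have $\Pi\eta=\Pi E^\top(\widehat Ax-\beta)$. Also $(I-\Pi)\eta$ decays exponentially, because $L\eta$ does. Hence $\eta$ converges exponentially to

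$$\eta^\infty=\Pi E^\top(\widehat Ax^\infty-\beta),\qquad\text{and}\qquad\widehat AE\eta^\infty+L_cx^\infty=0. \tag{11}$$

Let $\bar x$ give each agent its cluster's coordinate of a solution of $Ax=b$. Then $L_c\bar x=0$ and $\Pi E^\top(\widehat A\bar x-\beta)=0$. Multiplying the second equation of (11) by $(x^\infty-\bar x)^\top$ yields

$$\|\eta^\infty\|^2+(x^\infty)^\top L_cx^\infty=0 .$$

So $L_cx^\infty=0$, which is local consensus. Also $\eta^\infty=0$, which by (11) is global conservation. Finally, $\dot z=\eta$ decays exponentially, so $z$ converges exponentially. ■

It remains to choose a routing that spreads out the states. Define the *mixing length* $h$ of $\mathbb G$ as the least positive integer for which there are doubly stochastic matrices $P_1,\dots,P_h$, supported on the edges and the diagonal, with

$$(P_1\cdots P_h)_{vw}\ge\frac1{2N}\qquad\text{for all }v,w.$$

Suppose a symmetric stochastic matrix with this support has all eigenvalues but one of modulus at most $\lambda\in(0,1)$. Its $j$th power is entrywise within $\lambda^j$ of $1/N$, so $h\le\lceil\log(2N)/\log(1/\lambda)\rceil$. In particular, $h=O(\log m)$ on bounded-degree expanders with $p\le m^{O(1)}$.

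*Theorem 3.6:* Suppose $\mathbb G$ has mixing length $h$ and each cluster has a spanning tree of maximum degree at most $\theta$. For every assignment there is a routing, independent of $A$ and $\beta$, for which (8) has memory at most $8h+1$ and every load is at most $8h+5+\theta$. This law converges as in Lemma 3.5 for every consistent equation.

*Proof:* By (9), it suffices to find a routing with $c_u\le8h$ for every agent $u$. We use random intermediate destinations [18] and then iterated rounding [19], [20].

*Step 1.* Put $g=2h$. For each $v$, choose a uniformly random agent $w$. Run the chain $P_1,\dots,P_h$ from $v$, conditioned to end at $w$. Do the same from $\sigma(v)$ and reverse that walk. Concatenation gives a random walk from $v$ to $\sigma(v)$ of length $g$.

By the definition of $h$, each half takes any given value with at most twice its unconditioned probability. By double stochasticity, unconditioned chains started at all $N$ agents place expected mass one at each agent at each step. Since $\sigma$ is a permutation, the expected value of each $c_u$ is at most $2g$.

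*Step 2.* Let $y_{v,\omega}$ be the probability of choosing walk $\omega$ for $v$. Let $n_u(\omega)$ count the occurrences of $u$ in positions $0,\dots,g-1$. Then

$$\sum_\omega y_{v,\omega}=1,\qquad \sum_u n_u(\omega)=g,\qquad \sum_{v,\omega}n_u(\omega)y_{v,\omega}\le2g. \tag{12}$$

Call a variable *floating* if it lies in $(0,1)$. Call $u$ *crowded* if the sum of $n_u(\omega)$ over the floating variables exceeds $2g$.

If $f>0$ variables are floating, fewer than $f/2$ agents are crowded. At most $f/2$ agents $v$ have floating variables, since each such agent has at least two. There is therefore a nonzero change of the floating variables that preserves the first sum in (12) for every $v$ and the last sum for every crowded $u$. Move in this direction until a floating variable reaches $0$ or $1$, and repeat.

The process ends with one walk for each $v$. The last sum in (12) is unchanged while $u$ is crowded, and it can increase by at most $2g$ afterwards. Hence $c_u\le4g=8h$. ■

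## IV. Networks on Which the Bounds Meet

For an integer $2\le q\le m$, let $\mathbb H$ be the undirected graph on $\mathbb Z_m$ that joins $u$ to $u+1$ and to $qu+j$ for $0\le j<q$. This is a generalized de Bruijn graph (see [21]) with a cycle added.

Let $\mathbb G_{m,q}$ be the Cartesian product of $\mathbb H$ with itself, with clusters $\{i\}\times\mathbb Z_m$. Thus $p=m$ and $A$ is square. The maximum degree is at most $\Delta=4q+4$, and each cluster contains a spanning path.

*Theorem 4.1:* Consider $\mathbb G_{m,q}$ with any fixed nonsingular $A\in\mathbb R^{m\times m}$.

(a) Every assignment has a solver whose memory and largest load are at most $16\lceil\log_q(4m)\rceil+7$.

(b) Suppose $\log m\le q\le m$. For all but a fraction $2^{-N}$ of the assignments, the least possible largest load is $\Theta(\log m/\log\Delta)$.

(c) Suppose $\log q/\log\log m\to\infty$ and $\log q/\log m\to0$. For a fraction $1-o(1)$ of the assignments, the least average load among solvers with memory at most $\mu^2$ is

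$$(1+o(1))\,\frac{\log m}{\log\Delta}.$$

All upper bounds are attained by (8), with routings independent of $A$ and $\beta$.

*Proof:* Let $P$ be the transition matrix of the chain $u\mapsto qu+j$, with $j$ uniform in $\{0,\dots,q-1\}$. The integers $qu+j$ run through $0,\dots,qm-1$, so $P$ is doubly stochastic. The $q^n$ digit sequences of length $n$ lead from $u$ to the residues of $q^n$ consecutive integers. Hence at least $\lfloor q^n/m\rfloor$ of them lead to any prescribed vertex.

(a) For $n=\lceil\log_q(4m)\rceil$, every entry of $P^n$ is at least $3/(4m)$. Applying $P$ for $n$ steps in each coordinate gives a matrix with entries at least $9/(16m^2)>1/(2N)$. Thus $h\le2n$, and Theorem 3.6 applies with $\theta=2$.

(b) Here $\log\big(21(\Delta+1)(\mu+2)^4\big)=O(\log\Delta)$. The claim follows from (a) and Corollary 3.3.

(c) For the lower bound, apply Theorem 3.2 with $d=\mu^2$ and $\ell=\log(m/6)/\log R$. The hypotheses give $\log R=(1+o(1))\log\Delta$ and $\ell\to\infty$. The bound (4) is less than $2^{-N}$.

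For the upper bound, put $n=\lceil\log_qm\rceil$. If $\sigma(i,u)=(i+1,u')$, choose uniformly and independently a digit sequence of length $n$ leading from $u$ to $u'$. Follow it inside cluster $i$, and then cross to $(i+1,u')$. This routing has length $n+1$, and the states of each walk lie in its starting cluster. By (9), the average load is at most

$$n+8=(1+o(1))\log m/\log\Delta .$$

We must check the memory. For a uniformly random assignment, the map $u\mapsto u'$ in a fixed cluster is a uniformly random permutation. Fix a vertex $w$ of that cluster and a step $j\in\{0,\dots,n\}$. Let $\varphi(u,u')$ be the probability that the walk chosen from $u$ to $u'$ is at $w$ at step $j$. Each eligible digit sequence has probability at most $1/\lfloor q^n/m\rfloor\le2m/q^n$. Therefore

$$\frac1m\sum_{u,u'}\varphi(u,u')\le2\sum_u(P^j)_{uw}=2. \tag{13}$$

A random permutation maps $\mu$ given points to $\mu$ prescribed distinct points with probability $(m-\mu)!/m!\le(e/m)^\mu$. Summing over sets of $\mu$ starting points and using (13), the probability that at least $\mu$ walks are at $w$ at step $j$ is at most

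$$\frac{(e/m)^\mu}{\mu!}\Big(\sum_{u,u'}\varphi(u,u')\Big)^{\mu}\le\frac{(2e)^\mu}{\mu!}=m^{-\omega(1)}.$$

There are only $N(n+1)$ pairs of an agent and a step. Thus, with probability $1-o(1)$, the memory is at most $1+(n+1)(\mu-1)\le\mu^2$. A suitable routing therefore exists for a fraction $1-o(1)$ of the assignments. ■

For example, take $q=2$ and $m=2^{20}$. The network has degree at most $12$, and Theorem 3.6 gives at most $353$ states per agent for every assignment. The law of [3] uses $1{,}048{,}577$.

## V. Conclusions

For linear time-invariant laws and the entrywise partition, removing aggregators has a cost that cuts do not detect, but on well-mixing networks this cost is far below $m$. In the regime of Theorem 4.1(c), no mixing of rows and no choice of real gains improves on routing to first order.

Two gaps remain on bounded-degree expanders with polynomially many clusters. For typical assignments, the optimal largest load lies between $\Omega(\log m/\log\log m)$ and $O(\log m)$. The optimal memory lies between $\Omega(\sqrt{\log m/\log\log m})$ and $O(\log m)$. The lower bounds do not cover time-varying laws, and we have not estimated the exponential rate of (8).
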